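# Uniform asymptotic normality of robust location estimates in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study location estimation over contamination neighborhoods of a $d$-variate normal distribution with unknown mean and covariance. For every neighborhood size below $1/2$ and every $\delta>0$, we construct an affine equivariant estimate whose maximum bias is within $\delta$ of the minimax bias and whose efficiency at the normal model is at least $1/(1+\delta)$. Its linear combinations, centered at their asymptotic values and studentized, are within $C(d/n)^{1/3}$ of the standard normal law in Kolmogorov distance, uniformly over the neighborhood. The constant $C$ and the bounds on the asymptotic variances do not depend on $d$. Conversely, if uniform asymptotic normality with bounded variances and nearly minimax bias is possible for every neighborhood size, then $d/n\to0$. The estimate depends on the order of the observations, and no efficient algorithm for it is claimed.

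*Key words:* Contamination neighborhoods, minimax bias, Berry–Esseen bounds, high dimension, robust inference.

*MSC:* 62F35, 62H12, 62E17.

## 1 Introduction

A robust estimate is used when the distribution of the data is only known to lie near a model. Its normal approximation can support inference only if it is accurate for all such distributions at once. For multivariate data, one also needs to know how large the sample must be, relative to the dimension, before this happens.

The demand for uniformity goes back to Hampel (1971). Davies (1998) constructed locally uniformly linearizable functionals of univariate location and scale. Salibian-Barrera and Zamar (2004) proved uniform asymptotic normality of location M-estimates over contamination neighborhoods of explicit size. Berrendero and Zamar (2006) enlarged these neighborhoods by using a generalized S-scale. The size they obtained was limited by their lower bound on the asymptotic variance. Omelka and Salibian-Barrera (2010) treated regression, and Dudley, Sidenko and Wang (2009) treated multivariate $t$ functionals. In all this work the dimension is fixed.

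A second line of research controls the error as the dimension grows. Minimum distance and projection estimates have a maximum bias that stays bounded in $d$ [Donoho and Liu (1988), Adrover and Yohai (2002)]. Dimension-free error can be reached with a number of observations proportional to $d$ [Chen, Gao and Ren (2018); see Diakonikolas et al. (2019) for efficient algorithms]. More recent papers study the sensitivity of such estimates to changes in the data [Iverson et al. (2026)] and confidence sets for the uncontaminated mean [Diakonikolas et al. (2026)]. Gaussian approximations in high dimension are available for trimmed means when the fraction of outliers tends to zero [Resende (2024)]. We know of no earlier result that combines a fixed fraction of contamination, dimension-free bias and a uniform normal approximation for all $d=o(n)$.

In this article we show that these properties are compatible at the normal model. Any continuous maximum bias curve on $[0,\bar\epsilon]$, $\bar\epsilon<1/2$, that some functional attains can be matched to within $\delta$ by an estimate that is uniformly asymptotically normal as soon as $d/n\to0$ (Theorem 3). We also prove a lower bound on the bias of every functional whose linear combinations can be estimated accurately (Theorem 4). Together they show that $d/n\to0$ is the exact condition for uniform asymptotic normality with bounded variances and nearly minimax bias at every contamination level.

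There are three difficulties. First, a plug-in estimate typically has a sampling bias of order $d/n$, which is negligible only if $d=o(\sqrt n)$. We avoid it by averaging over blocks of size proportional to $d$, and defining the functional through the same blocks. Second, the estimate computed from one block has an error of constant order, yet its variance in each direction must be of order $1/d$. We obtain this from weights that are Lipschitz in the Hellinger distance with a dimension-free constant. Third, the variance must not degenerate. We ensure this by weighting odd and even observations slightly differently.

Several tools are borrowed. Kothari, Manurangsi and Velingker (2022) stabilized robust weights with a strongly convex potential. Weighting block estimates by how many others agree with them is an idea of Tsfadia et al. (2022). Our auxiliary variable $r$ is a regularization in the manner of Lasry and Lions (1986), and Lemma 1 uses Maurey's sampling argument [Pisier (1981)]. The mixtures in the lower bound are familiar from robust testing [Diakonikolas, Kane and Stewart (2017), Canonne et al. (2023)].

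Section 2 fixes the notation. Section 3 gives a general result on block averages, and Section 4 constructs a block estimate that meets its assumptions. The main result is in Section 5 and its converse in Section 6. Section 7 contains some conclusions. The proofs are collected in an appendix.

## 2 Definitions and technical preliminaries

Fix $0<\bar\epsilon<1/2$. A *model* is a triple $\theta=(\mu,\Sigma,\epsilon)$, with $\mu\in\mathbb R^d$, $\Sigma$ positive definite and $0\le\epsilon\le\bar\epsilon$. We write $\Phi_\theta$ for the law $N(\mu,\Sigma)$, $\Phi$ for the standard normal distribution function, $|y|$ for the Euclidean norm, and $\|y\|_\theta=(y^\top\Sigma^{-1}y)^{1/2}$. The observations $X_1,\dots,X_n$ are i.i.d. with a distribution in
$$\mathcal F_\theta=\{(1-\epsilon)\Phi_\theta+\epsilon H:\ H\text{ any distribution on }\mathbb R^d\}$$
for some unknown $\theta$.

A *functional* is any map $T:\bigcup_\theta\mathcal F_\theta\to\mathbb R^d$. Its maximum bias and the minimax bias are
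$$B_T(\epsilon)=\sup_{\mu,\Sigma}\ \sup_{F\in\mathcal F_\theta}\|T(F)-\mu\|_\theta,\qquad b_d(\epsilon)=\inf_T B_T(\epsilon).$$
A continuous function $B:[0,\bar\epsilon]\to[0,\infty)$ is *attainable in dimension $d$* if $B_T\le B$ for some functional $T$. No continuity or equivariance of $T$ is required. Applying $T$ to products with a standard normal law shows that $B$ is then attainable in all lower dimensions. By Lemma 2, there is $K_0=K_0(\bar\epsilon)$ such that $B(\epsilon)=K_0\epsilon$ is attainable in every dimension.

Let $d=d_n$. We say that estimates $T_n$ are *uniformly asymptotically normal* (u.a.n.) *with bounded variances* around functionals $T$ if there are positive numbers $v_n(F,u)$ such that
$$\sup_\theta\ \sup_{F\in\mathcal F_\theta}\ \sup_{u\ne0}\ \sup_{s\in\mathbb R}\left|P_F\left\{\frac{\sqrt n\,u^\top(T_n-T(F))}{\sqrt{v_n(F,u)}}\le s\right\}-\Phi(s)\right|\longrightarrow0,$$
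and $v_n(F,u)/u^\top\Sigma u$ is bounded over all $n$, $\theta$, $F\in\mathcal F_\theta$ and $u\ne0$.

## 3 Uniform asymptotic normality and block averages

A *weighted block* is a pair $z=(x,a)$, where $x=(x_1,\dots,x_m)\in(\mathbb R^d)^m$ and $0\neq a\in[0,\infty)^m$. The weight of $x_i$ is $a_i^2$, so the Euclidean distance between two vectors $a$ is the Hellinger distance between the weights. A *block rule* consists of a measurable estimate $t(z)\in\mathbb R^d$ and a measurable symmetric relation $z\sim\tilde z$, read "$z$ agrees with $\tilde z$".

A plain average of block estimates would break down, because an occasional block consists mostly of outliers. Fix a nondecreasing $C^2$ function $g$ with $g=0$ on $[0,1/2]$ and $g=1$ on $[3/4,1]$. For a distribution $Q$ of weighted blocks, let
$$\pi_Q(z)=Q\{\tilde z:\tilde z\sim z\},\qquad Z(Q)=\int g(\pi_Q)\,dQ,\qquad S(Q)=\frac1{Z(Q)}\int g(\pi_Q)\,t\,dQ.$$
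The derivative of $S$ at $Q$ towards $\tilde Q$ is
$$\dot S(\tilde Q,Q)=\frac1{Z(Q)}\left[\int g(\pi_Q)(t-S(Q))\,d\tilde Q+\int g'(\pi_Q)(\pi_{\tilde Q}-\pi_Q)(t-S(Q))\,dQ\right].$$

Let $U=(U_1,\dots,U_m)$ have independent coordinates, uniform on $(0,\sqrt{3/m})$, and be independent of the data. Split the sample into $N=\lfloor n/m\rfloor$ consecutive blocks $X^{(j)}$ of size $m$. Let $Q_j$ be the conditional law of $(X^{(j)},U)$ given the data. Put $\hat Q=N^{-1}\sum_jQ_j$ and $Q_F=E_FQ_1$. We define
$$T_n=S(\hat Q),\qquad T(F)=S(Q_F),\tag{1}$$
$$\hat v(u)=\frac mN\sum_{j=1}^N[u^\top\dot S(Q_j,\hat Q)]^2,\qquad v(F,u)=m\,E_F[u^\top\dot S(Q_1,Q_F)]^2.\tag{2}$$
If $Z(\hat Q)=0$, set $T_n=X_1$ and $\hat v=0$. A ratio with denominator zero is read as zero. Since $U$ is integrated out, $T_n$ is not randomized.

In the following conditions $F$ and $u$ are fixed. Each $X_i$ may carry an unobserved mark, which the block rule ignores. The marked observations $\xi_i$ are i.i.d., and the objects $\Omega$ and $f$ may depend on the marks.

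**A1.** *There is a set $\Omega$ of weighted blocks with $Q_F(\Omega)\ge1-\alpha$ such that $z\sim\tilde z$ for all $z,\tilde z\in\Omega$. Moreover, $|u^\top t(z)|\le L$ for every $z$ that agrees with a member of $\Omega$.*

**A2.** *There is a measurable function $f(\xi,a)$, $a\in[0,\infty)^m$, with $Q_F\{f\ne u^\top t\}\le\alpha$. It is bounded by $L$, is $L$-Lipschitz in $a$, and does not depend on $\xi_i$ when $a_i=0$.*

**A3.** $v_0:=m\operatorname{Var}\big(E[f(\xi,U)\mid\xi]\big)\ge L^{-2}$.

**Theorem 1.** *There is a constant $C$, depending only on $L$ and $g$, with the following property. If **A1**–**A3** hold and $m^2\alpha\le1/C$, then*
$$|u^\top T(F)-Ef|\le C\alpha,\qquad|\sqrt{v(F,u)}-\sqrt{v_0}|\le C\sqrt{m\alpha},\qquad C^{-1}\le v(F,u)\le C.\tag{3}$$
*Furthermore, for all $n\ge m$,*
$$\sup_s\left|P_F\left\{\frac{\sqrt n\,u^\top(T_n-T(F))}{\sqrt{v(F,u)}}\le s\right\}-\Phi(s)\right|\le C\left(\frac mn\right)^{1/3},$$
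*and the same bound holds with $\hat v(u)$ in place of $v(F,u)$.*

## 4 A block rule that is Lipschitz in the Hellinger distance

Fix a curve $B$ attainable in dimension $d$ and a number $0<\delta\le1/10$. Put $\bar B=1+\max B$. The rule uses an integer $k$ and positive constants $\gamma,\eta,M,\lambda,\tau$, whose values are given in the appendix.

Let $\mathcal A$ be the class of intersections of at most $2k$ closed half-spaces, including $\emptyset$ and $\mathbb R^d$. Given $x$, write $P_c=\sum_ic_i^2\delta_{x_i}$ for $c\in\mathbb R^m$. Define
$$\mathcal C_\theta=\{c\in\mathbb R^m:\ P_c(\mathbb R^d\setminus A)\le1-(1-\epsilon)\Phi_\theta(A)+\gamma\ \text{ for all }A\in\mathcal A\},$$
and let $D_\theta(r)$ be the Euclidean distance from $r$ to $\mathcal C_\theta$. The set of models compatible with $(x,a)$ is
$$\Theta(a)=\{\theta:D_\theta(a)<\gamma\}\quad\text{if }\big||a|^2-1\big|<\gamma,\qquad\Theta(a)=\emptyset\quad\text{otherwise}.$$

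For a probability vector $p$, let
$$\varphi_\theta(p)=\max_\ell\sum_ip_i\big[\ell(x_i)+\eta\,\ell(x_i)^2\big]-B(\epsilon)-3\delta,$$
where $\ell$ ranges over the functions $\ell(y)=u^\top(y-\mu)$ with $u^\top\Sigma u=1$. When $\varphi_\theta(p)$ is small, the weighted mean nearly respects the bias bound for $\theta$, and the weighted second moments are bounded.

Write $\mathrm{KL}(p\|q)=\sum_ip_i\log(p_i/q_i)$ and $a^2=(a_i^2)_i$. We choose a probability vector $p$ and a vector $r\in\mathbb R^m$ to minimize
$$J_a(p,r)=\mathrm{KL}(p\|a^2)+M\,V(p,r)+2M\lambda|r-a|^2,\tag{4}$$
where
$$V(p,r)=\max\Big\{0,\ \sup_{\theta\in\Theta(a)}\big[\varphi_\theta(p)-\lambda D_\theta(r)^2\big]\Big\}.$$
The appendix shows that $J_a$ is strictly convex and has a unique minimizer. With this $p$, set
$$\bar x=\sum_ip_ix_i,\qquad t(z)=\bar x+\tau\sum_i(-1)^ip_i(x_i-\bar x).\tag{5}$$
Finally, let $\mathcal E(z)=\{\theta\in\Theta(a):\|t(z)-\mu\|_\theta<\bar B\}$, and say that $z\sim\tilde z$ when $\mathcal E(z)\cap\mathcal E(\tilde z)\ne\emptyset$.

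The weights $p$ and the relation $\sim$ are affine invariant. Hence $t$, $T_n$ and $T$ are affine equivariant.

**Theorem 2.** *The tuning constants, and positive constants $L,c_1,C_1$, can be chosen depending only on $(\bar\epsilon,B,\delta)$ so that the following holds. Let $m\ge C_1d$ be even, let $F\in\mathcal F_{(0,I,\epsilon)}$ and let $|u|=1$. Then the rule above satisfies **A1**–**A3** with $\alpha=e^{-c_1m}$ and $|f|\le B(\epsilon)+7\delta$. If $\epsilon=0$, then also $v_0\le1+\delta$.*

## 5 Uniform asymptotic normality in growing dimension

We can now state the main result.

**Theorem 3.** *Let $\bar\epsilon<1/2$ and $0<\delta\le1$, and let $B$ be attainable in dimension $d$. There are a constant $C$ depending only on $(\bar\epsilon,B,\delta)$, a block size $m\le Cd$ and a block rule, none of them depending on $n$, for which $T_n$ and $T$ in (1) are affine equivariant and have the following properties.*

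*(a) $B_T(\epsilon)\le B(\epsilon)+\delta$ for all $\epsilon\le\bar\epsilon$.*

*(b) For all $\theta$, $F\in\mathcal F_\theta$ and $u\ne0$,*
$$C^{-1}\le\frac{v(F,u)}{u^\top\Sigma u}\le C.$$
*At the normal model, $T(\Phi_\theta)=\mu$ and $v(\Phi_\theta,u)\le(1+\delta)\,u^\top\Sigma u$.*

*(c) For all $n\ge m$,*
$$\sup_\theta\ \sup_{F\in\mathcal F_\theta}\ \sup_{u\ne0}\ \sup_s\left|P_F\left\{\frac{\sqrt n\,u^\top(T_n-T(F))}{\sqrt{v(F,u)}}\le s\right\}-\Phi(s)\right|\le C\left(\frac dn\right)^{1/3},$$
*and the same bound holds with $\hat v(u)$ in place of $v(F,u)$.*

*In particular, in every dimension one can have (b), (c) and $B_T(\bar\epsilon)\le b_d(\bar\epsilon)+\delta$, with $C$ depending only on $(\bar\epsilon,\delta)$.*

By (c), the usual normal interval with center $u^\top T_n$ and standard error $(\hat v(u)/n)^{1/2}$ covers $u^\top T(F)$ with its nominal probability, up to a uniform error $O((d/n)^{1/3})$. If the contamination is symmetric about $\mu$, equivariance gives $T(F)=\mu$. In general, (a) bounds the distance between $T(F)$ and $\mu$.

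## 6 Necessity of the condition $d/n\to0$

The next result needs no equivariance and holds even if $\Sigma=I$ is known. It only assumes that each linear combination, taken separately, is estimated with an error of order $n^{-1/4}$.

**Theorem 4.** *Let $d\ge3$, $0<\epsilon<1/2$ and $\epsilon n\ge12$. Suppose that a functional $T$ and an estimate $T_n$ satisfy*
$$P_F\left\{|u^\top(T_n-T(F))|>\frac{\epsilon^{3/4}}{50\,n^{1/4}}\right\}\le\frac1{10}\tag{6}$$
*for all $\mu$, all $F\in\mathcal F_{(\mu,I,\epsilon)}$ and all unit vectors $u$. Then*
$$\sup_\mu\ \sup_{F\in\mathcal F_{(\mu,I,\epsilon)}}|T(F)-\mu|>\frac{\epsilon^{3/4}}{16}\left(\frac dn\right)^{1/4}.$$

**Corollary.** *For a sequence of dimensions $d=d_n$, the following are equivalent.*

*(i) $d/n\to0$.*

*(ii) For every $\bar\epsilon\in(0,1/2)$ and $\delta>0$, there are estimates that are u.a.n. with bounded variances around functionals satisfying $B_T(\bar\epsilon)\le b_d(\bar\epsilon)+\delta$.*

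## 7 Conclusions

At the multivariate normal model, uniform asymptotic normality is available over every contamination neighborhood of size below $1/2$, at an arbitrarily small cost in bias and efficiency. It requires only that the sample be large compared with the dimension. If nearly minimax bias is wanted at every contamination level, that requirement cannot be weakened.

The results concern what is statistically possible. The level $\bar\epsilon$ is fixed in advance, the constants are large and partly obtained by compactness, and (4) involves a search over all compatible models. The estimate is not symmetric in the observations. We do not claim that the exponent $1/3$ is optimal. Nor do we decide whether the approximation error can tend to zero for one fixed $\bar\epsilon$ when $d/n$ tends to a small positive limit.

## Appendix: proofs

We say that a finite measure $P$ *$\gamma$-fits* $\theta$ if $P(\mathbb R^d)\le1+\gamma$ and $P(A)\ge(1-\epsilon)\Phi_\theta(A)-\gamma$ for all $A\in\mathcal A$.

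**Lemma 1.** *(a) There are $R\ge1$ and $\gamma_1>0$, depending only on $\bar\epsilon$, such that any two models $\gamma_1$-fitted by the same measure satisfy $\|\tilde\mu-\mu\|_\theta\le R$ and $\tilde\Sigma\preceq R^2\Sigma$.*

*(b) There are $k$ and $0<\gamma_0\le\gamma_1$, depending only on $(\bar\epsilon,B,\delta)$, with the following property. If $B$ is attainable in dimension $d$, then for every $P$ there is $t^*\in\mathbb R^d$ such that $\|t^*-\mu\|_\theta\le B(\epsilon)+\delta$ for all $\theta$ that $P$ $\gamma_0$-fits.*

**Proof of Lemma 1:** (a) Choose $s,\gamma_1>0$ with $(1-\bar\epsilon)(2\Phi(s)-1)=1/2+4\gamma_1$. For $u^\top\Sigma u=1$, let $A=\{y:|u^\top(y-\mu)|\le s\}$. Then $P(A)\ge1/2+3\gamma_1$. The complement of $A$ consists of two open half-spaces, each an increasing union of closed ones. Therefore
$$P(\mathbb R^d\setminus A)\ge(1-\bar\epsilon)(1-\Phi_{\tilde\theta}(A))-2\gamma_1\ge\tfrac12+2\gamma_1-\Phi_{\tilde\theta}(A).$$
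Adding the two bounds gives $\Phi_{\tilde\theta}(A)\ge4\gamma_1$. A univariate normal law that gives this much mass to $[-s,s]$ has its absolute mean and its standard deviation bounded by some $R=R(s,\gamma_1)$. Since $u$ is arbitrary, (a) follows.

(b) Take an integer $k\ge(2R\bar B/\delta)^2$, and suppose the claim fails for some $P$ and $\gamma_0\le\gamma_1$. After an affine transformation, one fitted model $\theta_0$ has mean $0$ and covariance $I$. Consider the affine functions
$$h(t)=u^\top(\mu-t)-B(\epsilon),\qquad\theta\text{ fitted},\quad u^\top\Sigma u=1.$$
Here $|u|\le R$ by (a). At each point of the ball $\{|t|\le\bar B\}$, one of these functions exceeds $\delta$. By compactness and the minimax theorem, a finite convex combination of them exceeds $\delta$ on the whole ball.

Draw $k$ functions independently, using the weights of that combination as probabilities. Let $\bar h$ be their average and $\bar u$ the average of their vectors $u$. The minimum of $\bar h$ on the ball is $\bar h(0)-\bar B|\bar u|$, and $E|\bar u|\le|E\bar u|+R/\sqrt k$. Its expectation thus exceeds $\delta/2$. Hence there are pairs $(\theta_j,u_j)$, $1\le j\le k$, with $\max_jh_j>\delta/2$ on the ball.

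Project $P$ and $\theta_0,\dots,\theta_k$ orthogonally onto the span of the $u_j$. Identify this span with $\mathbb R^l$, where $l\le\min(k,d)$. The projected models satisfy
$$\max_{0\le j\le k}\big[\|t-\mu_j\|_{\theta_j}-B(\epsilon_j)\big]\ge\delta/2\quad\text{for all }t\in\mathbb R^l,\tag{7}$$
where $j=0$ accounts for $|t|>\bar B$. By (a), they lie in a compact set determined by $R$ and $l$. The projected measure satisfies the fitting inequalities on all closed boxes, since these are intersections of at most $2k$ half-spaces.

Suppose such configurations exist along a sequence $\gamma_0\to0$, with $d$ allowed to vary. Pass to a subsequence on which $l$ is constant, the models converge and the measures converge vaguely. The limiting models satisfy (7). The limiting measure has mass at most one. It dominates each $(1-\epsilon_j)\Phi_{\theta_j}$ on compact boxes, hence on half-open boxes, open sets and Borel sets. Completing it to a probability gives a distribution that belongs to every $\mathcal F_{\theta_j}$. Since $B$ is attainable in dimension $l$, this contradicts (7). □

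The next lemma is the usual modulus of continuity bound [Donoho and Liu (1988)].

**Lemma 2.** *There is $K_0=K_0(\bar\epsilon)$ such that $K_0\epsilon$ is attainable in every dimension.*

**Proof of Lemma 2:** Among the models $\tilde\theta$ with $F\in\mathcal F_{\tilde\theta}$, choose one with the smallest $\tilde\epsilon$. It exists by Lemma 1(a) and compactness. Put $T(F)=\tilde\mu$. If also $F\in\mathcal F_\theta$, then $\Phi_\theta$ and $\Phi_{\tilde\theta}$ are within $\epsilon/(1-\epsilon)\le2\epsilon$ in total variation. Let $\Delta=\|\tilde\mu-\mu\|_\theta\le R$. A suitable half-space with $\tilde\mu$ on its boundary gives $2\epsilon\ge\Phi(\Delta)-1/2\ge\Delta\,\Phi'(R)$. □

**Lemma 3.** *If $f$ is as in **A2**, then $\operatorname{Var}f(\xi,U)\le3L^2/m$ and $E(f-Ef)^4\le45L^4/m^2$.*

**Proof of Lemma 3:** Let $f_i$ be $f$ with $U_i$ replaced by $0$. It does not depend on $(\xi_i,U_i)$. With $h=\sqrt{3/m}$, the Cauchy–Schwarz inequality gives $(f-f_i)^2\le h\int_0^h(\partial f/\partial a_i)^2\,da_i$. By the Efron–Stein inequality,
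$$\operatorname{Var}f\le\sum_iE(f-f_i)^2\le\frac3m\,E|\nabla_af|^2\le\frac{3L^2}m.$$
The same argument applied to $(f-Ef)^2$ bounds its variance by $(12L^2/m)\operatorname{Var}f\le36L^4/m^2$. Adding $(\operatorname{Var}f)^2$ gives the second claim. □

**Proof of Theorem 1:** Here $C$ denotes constants that depend only on $L$ and $g$, and we may assume $\alpha\le1/8$. Write $Q=Q_F$, $\pi=\pi_Q$, $Z=Z(Q)$, $\hat\pi=\pi_{\hat Q}$ and $\hat Z=Z(\hat Q)$.

Let $y$ be $u^\top t$ truncated to $[-L,L]$. If $\pi(z)>1/2$, then $z$ agrees with a member of $\Omega$, so $y(z)=u^\top t(z)$. The same holds for $\hat\pi$ on the event $G=\{\hat Q(\Omega)\ge3/4\}$, and $P(G^c)\le C/N$ by Chebyshev's inequality. We may therefore use $y$ in place of $u^\top t$ in (1) and (2), working on $G$ for the sample quantities. On $\Omega$ we have $g(\pi)=1$ and $g'(\pi)=0$. Thus $Z\ge1-\alpha$, and similarly $\hat Z\ge3/4$ on $G$.

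By **A2**, $|u^\top T(F)-Ef|\le C\alpha$. Put $Y=\sqrt m\,(y-u^\top T(F))$. Then $|Y|\le2L\sqrt m$, and Lemma 3 together with $m^2\alpha\le1$ gives $\int Y^4dQ\le C$. Define $\Delta_j=\pi_{Q_j}-\pi$, $\bar\Delta=\hat\pi-\pi$ and
$$\psi_j=\int g(\pi)Y\,dQ_j+\int g'(\pi)\Delta_jY\,dQ.$$
The $\psi_j$ are i.i.d. with mean zero, $E\psi_1^4\le C$, and $v(F,u)=E\psi_1^2/Z^2$.

The second integral is at most $C\sqrt m\,\alpha$ in absolute value. In the first, $g(\pi)y=f$ outside a set of $Q$-probability at most $2\alpha$. Hence
$$\big\|\psi_1-\sqrt m\,(E[f\mid\xi]-Ef)\big\|_2\le C\sqrt{m\alpha}.$$
Together with **A3** and Lemma 3, this proves (3).

We next bound two kinds of remainder. Given block $j$, the variable $\bar\Delta(z)$ is $1/N$ times a sum of independent, centered, bounded variables, plus a term of size at most $1/N$. Its conditional fourth moment is therefore at most $C/N^2$ for every $z$. This gives
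$$E\int\bar\Delta^2Y^2dQ_j\le C/N,\qquad E\int\bar\Delta^4Y^2dQ_j\le C/N^2.\tag{8}$$
Also let $\beta_{ji}=\int g'(\pi)\Delta_jY\,d(Q_i-Q)$. Then $\|\beta_{ji}\|_2\le C$, and for $i\ne j$ this variable has conditional mean zero given either of the two blocks. By orthogonality,
$$\Big\|N^{-1}\sum_i\beta_{ji}\Big\|_2\le C/\sqrt N,\qquad\Big\|N^{-2}\sum_{j,i}\beta_{ji}\Big\|_2\le C/N.\tag{9}$$

Let $\Psi=\int g(\hat\pi)Y\,d\hat Q$. On $G$ we have $\sqrt m\,u^\top(T_n-T(F))=\Psi/\hat Z$. Taylor's formula gives
$$\Big|\Psi-N^{-1}\sum_j\psi_j-N^{-2}\sum_{j,i}\beta_{ji}\Big|\le C\int\bar\Delta^2|Y|\,d\hat Q.$$
By (8) and (9), $\|\Psi-N^{-1}\sum_j\psi_j\|_2\le C/N$. In particular, $\|\Psi\|_2\le C/\sqrt N$. Since $g$ is bounded and Lipschitz, we also have $\|\hat Z-Z\|_2\le C/\sqrt N$.

For the variance estimate, put $\hat\psi_j=\hat Z\sqrt m\,u^\top\dot S(Q_j,\hat Q)$. On $G$,
$$\hat\psi_j=\int g(\hat\pi)\Big(Y-\frac\Psi{\hat Z}\Big)dQ_j+\int g'(\hat\pi)(\Delta_j-\bar\Delta)\Big(Y-\frac\Psi{\hat Z}\Big)d\hat Q,$$
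so that
$$|\hat\psi_j-\psi_j|\le C|\Psi|+C\int|\bar\Delta Y|\,d(Q_j+\hat Q)+\Big|N^{-1}\sum_i\beta_{ji}\Big|.$$
Hence $E[1_G\,N^{-1}\sum_j(\hat\psi_j-\psi_j)^2]\le C/N$. Moreover, $\operatorname{Var}(N^{-1}\sum_j\psi_j^2)\le C/N$ and $1\le n/(mN)\le1+1/N$.

The theorem is trivial for bounded $N$. For large $N$, these bounds and Chebyshev's inequality show that each of the two statistics has the form
$$\left(\frac{\sum_j\psi_j}{\sqrt{N E\psi_1^2}}+R_1\right)(1+R_2),\qquad|R_1|,|R_2|\le CN^{-1/3},$$
outside an event of probability at most $CN^{-1/3}$. The result follows from the Berry–Esseen theorem and the boundedness of $(1+|s|)\Phi'(s)$. □

**The tuning constants.** Take $R$, $k$ and $\gamma_0$ from Lemma 1, and define successively
$$\kappa=\frac{1-\Phi(\bar B+1)}4,\quad\gamma=\min\Big\{\frac{\gamma_0}6,\frac\kappa5\Big\},\quad W=\frac{5\bar B}{\kappa^2},\quad\eta=\frac\delta{6R^2W},\quad M=\frac{1+\log W}\delta,$$
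$$M_1=3R^2(\bar B+1),\quad\lambda=\frac{16(M_1+1)}{\gamma^2},\quad\rho=\sqrt{\frac\delta{2\lambda}}\le\frac\gamma4,\quad\tau=\delta\sqrt{\frac\eta{\bar B}}.$$

**Remark (the rule is well defined).** Let $\theta\in\Theta(a)$, and let $c\in\mathcal C_\theta$ be nearest to $a$. On every set, $P_a$ and $P_c$ differ by at most $|a-c|\,|a+c|\le3\gamma$. It follows that
$$P_a\ \ 5\gamma\text{-fits every }\theta\in\Theta(a).\tag{10}$$
By Lemma 1(a), $\Theta(a)$ is relatively compact. The functions in the supremum defining $V$ are therefore locally bounded and locally Lipschitz, uniformly in $\theta$. Since
$$|r|^2-D_\theta(r)^2=\sup_{c\in\mathcal C_\theta}(2c^\top r-|c|^2),$$
the function $V+\lambda|r|^2$ is convex. Thus $J_a$ is strictly convex and coercive on its domain, and it has a unique minimizer. The entropy has infinite slope at zero, so $p_i>0$ exactly when $a_i>0$.

For measurability, note that $\mathcal C_\theta$ is described by finitely many constraints $\sum_{i\in\mathcal I}c_i^2\le\beta_{\mathcal I}$. Here $\beta_{\mathcal I}\ge\gamma$ is the infimum of $1-(1-\epsilon)\Phi_\theta(A)+\gamma$ over the sets $A\in\mathcal A$ that miss $\{x_i:i\in\mathcal I\}$. It is upper semicontinuous in $x$ and continuous in $\theta$. Both $V$ and $\sim$ are thus determined by a countable dense set of models, and the rule is measurable.

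Now fix $\theta^*=(0,I,\epsilon)$, and mark each observation as *good* or *bad*. Let $\mathcal C^*$ be the set of $c\in\mathbb R^m$ such that
$$\sum_{i\text{ bad or }x_i\notin A}c_i^2\le1-(1-\epsilon)\Phi_{\theta^*}(A)+\gamma\quad\text{for all }A\in\mathcal A,\qquad\sum_{i\text{ good}}c_i^2x_ix_i^\top\preceq2I.$$
This is a closed convex subset of $\mathcal C_{\theta^*}$. Like every $\mathcal C_\theta$, it is stable under changing the sign of a coordinate or decreasing its absolute value. Let $D^*$ be the distance to $\mathcal C^*$. We call $a$ *regular* if $D^*(a)<\rho$ and $\big||a|^2-1\big|<\gamma$.

**Lemma 4.** *There is $K=K(\bar\epsilon,B,\delta)$ such that, for every marked block and every regular $a$:*

*(a) $|\bar x|\le\bar B$, $|t|\le B(\epsilon)+7\delta$ and $\theta^*\in\mathcal E(z)$.*

*(b) For every unit vector $u$, the weights $p$ give mass at least $1/K$ to $A_u=\{y:u^\top y\ge\bar B+1\}$.*

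*(c) $t$ is continuous at $a$. If all $a_i>0$, it is $K$-Lipschitz in a neighborhood of $a$.*

*Moreover, for any $a$ with $a_i=0$, neither $t$ nor $D^*(a)$ depends on $x_i$ or its mark.*

**Proof of Lemma 4:** Regularity implies $\theta^*\in\Theta(a)$. By (10) and Lemma 1(a), the functions $\ell(y)=u^\top(y-\mu)$ attached to models in $\Theta(a)$ satisfy
$$|u|\le R,\qquad|u^\top\mu|\le R.\tag{11}$$
Let $t^*$ be given by Lemma 1(b) for $P_a$. Then $|t^*|\le\bar B$.

*Step 1: weights with mean $t^*$.* Let $c\in\mathcal C^*$ be nearest to $a$. Then $0\le c_i\le a_i$ and $|c|^2\ge1-4\gamma$. The measure $\nu=\sum_{i\text{ good}}c_i^2\delta_{x_i}$ has mass at most $2$. It satisfies $\nu(A)\ge\Phi_{\theta^*}(A)/2-5\gamma$ for $A\in\mathcal A$, and in particular $\nu(A_u)\ge\kappa$.

The compact convex set $\{\int w(y)(y-t^*)\,d\nu:0\le w\le1\}$ has support function $\int[u^\top(y-t^*)]_+d\nu\ge\kappa$ at unit vectors $u$. It therefore contains the ball of radius $\kappa$ about the origin. Since $|\int(y-t^*)\,d\nu|\le2+2\bar B$, there is a function $w$ with
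$$1\le w\le1+(2+2\bar B)/\kappa\le\kappa W,\qquad\int w(y)(y-t^*)\,d\nu=0.$$

Let $p^*$ be the probability vector proportional to $w(x_i)c_i^2$ on good indices and zero on bad ones. Its mean is $t^*$, it satisfies $p_i^*\le Wc_i^2$, and it gives mass at least $1/(2W)$ to every $A_u$. Also $\sum_ip_i^*x_ix_i^\top\preceq2WI$, so (11) gives $\eta\sum_ip_i^*\ell(x_i)^2\le\delta$. Hence $\varphi_\theta(p^*)\le0$ on $\Theta(a)$, and
$$J_a(p^*,a)\le\log W.$$

*Step 2: bounds at the minimizer.* Let $(p,r)$ minimize $J_a$. As $\mathrm{KL}(p\|a^2)\ge-\log|a|^2\ge-1$, Step 1 gives
$$V(p,r)+2\lambda|r-a|^2\le\delta.$$
Thus $|r-a|\le\rho$ and $D_{\theta^*}(r)\le2\rho$, so $\varphi_{\theta^*}(p)\le\delta+4\lambda\rho^2=3\delta$. Using both $u$ and $-u$, we obtain
$$|\bar x|\le B(\epsilon)+6\delta,\qquad\sum_ip_ix_ix_i^\top\preceq(\bar B/\eta)I.\tag{12}$$
It follows that $|t-\bar x|\le\tau(\bar B/\eta)^{1/2}=\delta$, which proves (a). By (11) and (12),
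$$\sum_ip_i[\ell(x_i)+\eta\ell(x_i)^2]\le M_1\tag{13}$$
for all $\ell$ attached to models in $\Theta(a)$.

*Step 3: the set of models can be held fixed.* If $\theta\in\Theta(a)$ and $D_\theta(a)\ge\gamma/2$, then $D_\theta(r)\ge\gamma/4$. By (13), $\varphi_\theta(p)-\lambda D_\theta(r)^2\le-1$. Such models do not affect $V$ near $(p,r)$. A local minimum of a convex function is global. The minimizer is therefore unchanged if $\Theta(a)$ is replaced by any subset that contains $\{\theta:D_\theta(a)<\gamma/2\}$.

In particular, the single set $\Xi=\{\theta:D_\theta(a)<3\gamma/4\}$ may be used for all regular $\tilde a$ with $|\tilde a-a|<\gamma/4$. With $\Theta(a)$ or any such replacement,
$$J_a(q,s)\ge J_a(p,r)+\mathrm{KL}(q\|p)+M\lambda|s-r|^2\tag{14}$$
for all $(q,s)$ in the domain of $J_a$. Indeed, $J_a$ minus the last two terms is still convex, and those terms vanish to second order at $(p,r)$. So $(p,r)$ also minimizes the difference.

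Taking $(q,s)=(p^*,a)$ gives $\mathrm{KL}(p^*\|p)\le1+\log W$. Grouping the indices according to whether $x_i\in A_u$ does not increase this divergence, so
$$p^*(A_u)\log\frac1{p(A_u)}\le1+\log W+\log2.$$
Since $p^*(A_u)\ge1/(2W)$, this proves (b).

*Step 4: a bound on the weights.* Suppose $a_i>0$. Move $p$ to $p+s(p-e_i)$, where $e_i$ is the $i$th coordinate vector and $s>0$ is small. The derivative of the entropy term at $s=0$ is $\mathrm{KL}(p\|a^2)-\log(p_i/a_i^2)$. By (13) and the bound $\ell+\eta\ell^2\ge-1/(4\eta)$, the value of $V$ increases by at most $s(M_1+1/(4\eta))$. Optimality and $\mathrm{KL}(p\|a^2)\le\log W$ now give
$$\sqrt{p_i}\le K_1a_i,\qquad K_1^2=W\exp\{M(M_1+1/(4\eta))\}.\tag{15}$$

*Step 5: continuity and the Lipschitz bound.* Let $a^{(j)}\to a$, and use the fixed set $\Xi$. The corresponding minimizers are bounded. The divergence is jointly lower semicontinuous, and $J_{a^{(j)}}(p,r)\to J_a(p,r)$. Every limit point of the minimizers therefore minimizes $J_a$. Uniqueness gives continuity.

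Next let $a$ and $\tilde a$ be regular and positive, with $|a-\tilde a|<\gamma/4$ and $1/2\le a_i/\tilde a_i\le2$ for all $i$. Let $(p,r)$ and $(\tilde p,\tilde r)$ be their minimizers, and put $h=|\sqrt p-\sqrt{\tilde p}|$. Apply (14) to each problem at the minimizer of the other, and add. The terms in $V$ cancel. Since each divergence is at least $h^2$,
$$h^2+M\lambda|r-\tilde r|^2\le\sum_i(p_i-\tilde p_i)\log\frac{a_i}{\tilde a_i}+2M\lambda(r-\tilde r)^\top(a-\tilde a).$$
By (15), the sum is at most $3K_1h|a-\tilde a|$. Hence $h^2\le3K_1h|a-\tilde a|+M\lambda|a-\tilde a|^2$, and so
$$h\le(3K_1+\sqrt{M\lambda})\,|a-\tilde a|.$$
For a unit vector $u$, the Cauchy–Schwarz inequality and (12) give
$$\sum_i|p_i-\tilde p_i|\le2h,\qquad\sum_i|p_i-\tilde p_i|\,|u^\top x_i|\le2h(\bar B/\eta)^{1/2}.$$
In view of (5), this proves (c).

Finally, suppose $a_i=0$. Then $p_i=0$. Also $r_i=0$, because $J_a$ is even in $r_i$ and its minimizer is unique. If a vector has $i$th coordinate zero, so does its nearest point in $\mathcal C_\theta$ or $\mathcal C^*$. Hence $D^*(a)$, $\Theta(a)$ and the restriction of $J_a$ to $\{p_i=r_i=0\}$ do not involve the $i$th observation. □

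**Proof of Theorem 2:** Mark an observation as good when it is drawn from the normal component of $F$. For suitable $c_1,C_1$ and $m\ge C_1d$, the following hold together with probability at least $1-\alpha$, where $\alpha=e^{-c_1m}\le1/2$:
$$U\in\mathcal C^*,\qquad\big||U|^2-1\big|\le\gamma/2,\tag{16}$$
and, if $\epsilon=0$,
$$\sup_{A\in\mathcal A}|P_U(A)-\Phi_{\theta^*}(A)|\le\gamma,\qquad\Big|\sum_iU_i^2X_i\Big|\le\frac\delta R|U|^2.\tag{17}$$

To see this, note that $mU_i^2=\int_0^31\{mU_i^2>s\}\,ds$ has mean one. The sets $\{mU_i^2>s\}\cap\{i\text{ bad or }X_i\notin A\}$, indexed by $s$ and $A$, form a class of VC dimension at most $C_kd$. The statements about $\mathcal A$ and $|U|^2$ thus follow from the VC and bounded differences inequalities [Devroye and Lugosi (2001), Chapters 2–4].

The vectors $\sqrt m\,U_iX_i1\{i\text{ good}\}$ are independent, centered and sub-Gaussian with an absolute constant, and have covariance $(1-\epsilon)I$. For $m\ge Cd$, their sample second moment matrix is at most $2I$ with probability at least $1-2e^{-cm}$ [Vershynin (2018), Theorem 4.6.1]. When $\epsilon=0$, the sum $\sum_iU_i^2X_i$ is, given $U$, centered normal with covariance at most $(9/m)I$. This gives the last part of (17).

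*Condition **A1**.* Let $\Omega$ be the set of marked blocks with regular weights. By Lemma 4(a), they all agree through $\theta^*$. Suppose $\tilde z$ agrees with $z\in\Omega$ through $\theta$. Then $\theta$ and $\theta^*$ both lie in $\Theta(a)$, and Lemma 1(a) gives $|t(\tilde z)|\le R(\bar B+1)$.

*Condition **A2**.* Let $\chi_0$ be the continuous piecewise linear function equal to $1$ on $[0,\gamma/2]$ and to $0$ on $[3\gamma/4,\infty)$. Put
$$\chi=(1-2D^*(a)/\rho)_+\ \chi_0\big(\big||a|^2-1\big|\big),\qquad f=\chi\,u^\top t,$$
with $f=0$ where $\chi=0$. The function $\chi$ has a Lipschitz constant depending only on $\rho$ and $\gamma$. Its support consists of regular vectors, and it equals $1$ under (16). By Lemma 4, $|f|\le B(\epsilon)+7\delta$, and $f$ does not depend on $\xi_i$ when $a_i=0$. Also, $f$ is continuous on $[0,\infty)^m$, and it is locally Lipschitz on the open orthant with a constant depending only on $(\bar\epsilon,B,\delta)$. By convexity of the orthant, it is globally Lipschitz with the same constant.

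*Condition **A3**.* Write $E_U$ for integration over $U$. Then
$$E_Uf=E_U[\chi\,u^\top\bar x]+\tau\sum_i(-1)^ih_i,\qquad h_i=E_U[\chi\,p_i\,u^\top(X_i-\bar x)].$$
The first term is symmetric in the marked observations, and permuting the observations permutes the $h_i$. Exchanging odd and even positions preserves the first term and changes the sign of the second. The second term is therefore centered and uncorrelated with the first.

Since $\sum_ih_i=0$, exchangeability gives $Eh_1h_2\le0$. Hence
$$\operatorname{Var}(E_Uf)\ge\tau^2m\,(Eh_1^2-Eh_1h_2)\ge\frac{\tau^2}m\Big(E\sum_i|h_i|\Big)^2.$$
If $X_i\in A_u$, then $h_i\ge E_U[\chi p_i]$ by Lemma 4(a). Lemma 4(b) then gives $E\sum_i|h_i|\ge E\chi/K\ge1/(2K)$. Thus $v_0\ge\tau^2/(4K^2)$.

*The normal model.* Let $\epsilon=0$, and suppose that (16) and (17) hold. By (10), the law $N(0,I)$ $6\gamma$-fits every model in $\Theta(U)$. The set of models that it $\gamma_0$-fits is invariant under reflection of the mean. If $t^*$ satisfies Lemma 1(b) for this law, then so does $-t^*$, and by convexity so does $0$.

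Put $p^\circ=U^2/|U|^2$. The preceding fact, together with (11), (16) and (17), gives $\varphi_\theta(p^\circ)\le0$ on $\Theta(U)$. So $(p^\circ,U)$ minimizes each of the three terms in (4). Consequently $t$ equals
$$t^\circ=\sum_iw_iX_i,\qquad w_i=p_i^\circ\Big(1+\tau(-1)^i-\tau\sum_j(-1)^jp_j^\circ\Big).$$
The weights $w_i$ depend only on $U$. They satisfy $\sum_i|w_i|\le3$ and
$$Ew_i=\frac1m+\tau(-1)^i\Big(\frac1m-E(p_1^\circ)^2+Ep_1^\circ p_2^\circ\Big),$$
where the last factor lies in $[0,1/m]$. Thus $m\operatorname{Var}(E_U\,u^\top t^\circ)\le1+\tau^2$.

The variables $f$ and $u^\top t^\circ$ have bounded fourth moments and coincide with probability at least $1-\alpha$. Hence $\sqrt{v_0}\le\sqrt{1+\tau^2}+C\sqrt m\,\alpha^{1/4}$. Since $\tau\le\delta\le1/10$, enlarging $C_1$ gives $v_0\le1+\delta$. □

**Proof of Theorem 3:** Apply Theorem 2 with $\delta/10$ in place of $\delta$. Let $m$ be the smallest even integer at least $C_2d$. Choose $C_2\ge C_1$, independently of $d$, so large that Theorem 1 applies and the first two bounds in (3) are at most $\delta/10$.

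By equivariance we may assume $\mu=0$, $\Sigma=I$ and $|u|=1$. Then
$$|u^\top T(F)|\le|Ef|+\delta/10\le B(\epsilon)+\delta,$$
which gives (a). Parts (b) and (c) follow from Theorems 1 and 2, and $T(\Phi_\theta)=\mu$ follows by reflection about $\mu$.

For the last assertion, let $B$ be the constant equal to the smallest multiple of $\delta/2$ strictly above $b_d(\bar\epsilon)$. It is attainable in dimension $d$, because the neighborhoods increase with $\epsilon$. By Lemma 2, it takes finitely many values as $d$ varies. Apply the first part with $\delta/2$, and take the largest of the resulting constants. □

**Proof of Theorem 4:** Put
$$\beta=\frac{\epsilon^{3/4}}{16}\Big(\frac dn\Big)^{1/4},\qquad\omega=\frac{\epsilon^{3/4}}{50\,n^{1/4}}=0.32\,\beta d^{-1/4},\qquad D=\frac{4\beta}\epsilon,$$
so that $D^4\epsilon n/d=1/256$. Suppose that the bias is at most $\beta$.

Let $\zeta_i$ be i.i.d., equal to $1-\epsilon$ with probability $\epsilon$ and to $-\epsilon$ otherwise. For a unit vector $u$, let $X_i$ be $D\zeta_iu$ plus independent standard normal noise. The law $F_u$ of $X_i$ belongs to $\mathcal F_{(-4\beta u,I,\epsilon)}$. Let $G=\{\sum_i\zeta_i^2\le4\epsilon n\}$. By Chebyshev's inequality, $P(G^c)\le1/(9\epsilon n)\le0.01$.

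Let $\mathbb P$ be the joint law obtained by drawing $u$ uniformly from the sphere and then drawing the sample conditionally on $G$. Since $\omega\le\beta$, (6) gives
$$\mathbb P\{|u^\top T_n|\ge2\beta\}\ge1-0.1/0.99>0.89.\tag{18}$$

Let $P_0$ be the law of a sample from $F_0=N(0,I)$. Let $\Lambda_u$ be the density of the sample given $u$ and $G$, relative to $P_0$. Define
$$\bar\Lambda=\int\Lambda_u\,du,\qquad\Gamma=\int\Lambda_u\,(uu^\top-I/d)\,du,$$
where $du$ is the uniform probability on the sphere. Take two independent copies $(u,\zeta)$ and $(\tilde u,\tilde\zeta)$ under $\mathbb P$. Put $q=u^\top\tilde u$ and $y=D^2d^{-1/2}\sum_i\zeta_i\tilde\zeta_i$. A Gaussian integral and the symmetry of $q$ give
$$E_0\bar\Lambda^2=E\cosh(\sqrt d\,qy),\qquad E_0\operatorname{tr}\Gamma^2=E\big[(q^2-1/d)(\cosh(\sqrt d\,qy)-1)\big],$$
where the second identity also uses $Eq^2=1/d$. The even moments of $\sqrt d\,q$ are at most those of a standard normal variable. Therefore
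$$E_0\bar\Lambda^2-1\le E[e^{y^2/2}-1],\qquad d\,E_0\operatorname{tr}\Gamma^2\le E[(1+y^2)e^{y^2/2}-1].$$

Both right-hand sides are at most $E[e^{3y^2/2}-1]$. Fix $\zeta$ in $G$. For unconditioned $\tilde\zeta$, Hoeffding's lemma shows that $\sum_i\zeta_i\tilde\zeta_i$ is sub-Gaussian with variance proxy $\epsilon n$. Hence
$$E[e^{3y^2/2}-1]\le\frac{(1-3/256)^{-1/2}-1}{0.99}<0.01.$$
Thus the law of the sample under $\mathbb P$ is within $0.05$ of $P_0$ in total variation, and $E_0\|\Gamma\|_{\rm op}\le0.1/\sqrt d$.

For $d\ge3$, a coordinate of $u$ has density at most $\sqrt{d/(2\pi)}$. So for any fixed $w$, the event $|u^\top w|\ge|w|/(2\sqrt d)$ has probability at least $0.6$. Averaging (6) over $u$ at $F_0$ gives $P_0\{|T_n-T(F_0)|>2\omega\sqrt d\}\le1/6$. Since $2\omega\sqrt d+\beta\le R_0:=1.4\,\beta d^{1/4}$, it follows that
$$\mathbb P\{|T_n|>R_0\}\le1/6+0.05<0.22.$$
On the other hand, Markov's inequality gives
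$$\mathbb P\{|u^\top T_n|\ge2\beta,\ |T_n|\le R_0\}\le\frac{E_0\big[1\{|T_n|\le R_0\}\,T_n^\top(\bar\Lambda I/d+\Gamma)T_n\big]}{4\beta^2}\le\frac{\sqrt d}2\Big(\frac1d+\frac{0.1}{\sqrt d}\Big)<0.34.$$
The last two bounds contradict (18). □

**Proof of the Corollary:** Theorem 3 shows that (i) implies (ii). Conversely, suppose that (ii) holds and that $d/n\ge c>0$ along a subsequence. By Lemma 2, $b_d(\epsilon)\le K_0\epsilon$ for all $\epsilon\le1/4$, with an absolute constant $K_0$. Choose $\bar\epsilon\le1/4$ so small that
$$(K_0+1)\,\bar\epsilon<\bar\epsilon^{\,3/4}c^{1/4}/16,$$
and take $\delta=\bar\epsilon$. Estimates that are u.a.n. with bounded variances satisfy (6) for all large $n$. Along the subsequence, Theorem 4 then gives $B_T(\bar\epsilon)>b_d(\bar\epsilon)+\delta$, a contradiction. □

## References

Adrover, J. and Yohai, V.J. (2002). Projection estimates of multivariate location. *Ann. Statist.*, **30**, 1760–1781.

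Berrendero, J.R. and Zamar, R.H. (2006). A note on the uniform asymptotic normality of location M-estimates. *Metrika*, **63**, 55–69.

Canonne, C., Hopkins, S.B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *Proc. 64th IEEE FOCS*.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, **46**, 1932–1960.

Davies, P.L. (1998). On locally uniformly linearizable high breakdown location and scale functionals. *Ann. Statist.*, **26**, 1103–1125.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

Diakonikolas, I., Gao, C., Kane, D.M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.*, **48**, 742–864.

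Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE FOCS*.

Donoho, D.L. and Liu, R.C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.*, **16**, 552–586.

Dudley, R.M., Sidenko, S. and Wang, Z. (2009). Differentiability of t-functionals of location and scatter. *Ann. Statist.*, **37**, 939–960.

Hampel, F. (1971). A general qualitative definition of robustness. *Ann. Math. Statist.*, **42**, 1887–1896.

Iverson, V., Kamath, G., Mouzakis, A. and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Kothari, P.K., Manurangsi, P. and Velingker, A. (2022). Private robust estimation by stabilizing convex relaxations. *Proc. 35th COLT*.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*, **55**, 257–266.

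Omelka, M. and Salibian-Barrera, M. (2010). Uniform asymptotics for S- and MM-regression estimators. *Ann. Inst. Statist. Math.*, **62**, 897–927.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.

Salibian-Barrera, M. and Zamar, R.H. (2004). Uniform asymptotics for robust location estimates when the scale is unknown. *Ann. Statist.*, **32**, 1434–1447.

Tsfadia, E., Cohen, E., Kaplan, H., Mansour, Y. and Stemmer, U. (2022). FriendlyCore: practical differentially private aggregation. *Proc. 39th ICML*.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
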